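# On Partially Known Block Orderings of Variables in Graphical Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

A labelled block ordering restricts structural learning to a family of chain graphs. Roverato and La Rocca constructed and characterised the essential graph of every Markov equivalence class in such a family, assuming that both the blocks and their order are known. We remove both assumptions. The ordering may be constrained by arbitrary *clauses*, each stating that a variable comes before, or not after, at least one of certain other variables. Similar clauses may be imposed on the paths of the graph. We show that every variable has a least possible past, that these pasts determine the essential graph, and that essential graphs can be constructed and recognised in polynomial time. We also prove a converse. For any finite vocabulary of statements on the ordering that includes "before" and "in the same block", three properties are equivalent: all statements reduce to clauses; every variable has a least parent set in every class; every class is connected by merging, splitting and single arrow reversals. When they fail, identifying essential arrows is coNP-complete. Finally, for given blocks of at least two variables each, we determine all sets of orderings for which the essential graph is always a chain graph.

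**Keywords:** background knowledge; chain graph; computational complexity; $\mathcal K$-essential graph; labelled block ordering; Markov equivalence; order clause; path clause.

## 1 Introduction

In a graphical Markov model the conditional independencies of a random vector $X_V$ are read off a graph on $V$. We are concerned with *chain graphs* (CGs), which may contain both arrows and lines, under the Markov property of Lauritzen and Wermuth (1989) and Frydenberg (1990). Undirected graphs (UGs) and directed acyclic graphs (DAGs) are the two extreme cases.

Different CGs may define the same model, so that structural learning deals with equivalence classes. A class is usually represented by the union of its members, whose arrows are those common to the whole class. For unrestricted CGs this gives the *largest chain graph* (Frydenberg, 1990), and for DAGs the *essential graph* (Andersson *et al.*, 1997a).

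Background knowledge makes classes smaller and their unions more informative. Its classical form is an ordered partition of the variables into blocks (Wermuth and Lauritzen, 1990). Roverato and La Rocca (2004) gave each block a label, which says whether it carries a UG, a DAG or a general CG. For such a *labelled block ordering* $\mathcal B$ they proved that the union of a class, the $\mathcal B$-*essential graph*, is a CG equivalent to its members. They also constructed it by merging chain components and characterised the graphs that arise.

Their theory needs the whole of $\mathcal B$, and often less is known:

(a) the variables form known blocks, but the order of the blocks is uncertain;

(b) the time of an event is known only within bounds, so that its block is uncertain;

(c) a variable is known to precede, or to influence, at least one of several others.

The closest results on incomplete knowledge concern DAGs. Meek (1995) dealt with required and forbidden arrows, and Bang and Didelez (2023) studied known tiers. Brouillard *et al.* (2022) considered types of variables between which all arrows share one unknown direction. Fang *et al.* (2022) gave polynomial algorithms for *direct causal clauses*, which require a variable to be a parent of one of several others, and reduced ancestral and non-ancestral statements to them. With latent variables, one known arrowhead already makes the problem hard (Wang and Zhou, 2026).

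Here we introduce *partial specifications* $\mathcal K$ of a labelled block ordering, which cover (a)–(c) with arbitrary labels. The resulting classes cannot in general be described by restricting edges one at a time. Our main result is that their unions can nevertheless be constructed and characterised in polynomial time (Theorems 8 and 9). We then find the limits of the theory. Adding any non-clausal type of statement on the ordering destroys both its structural and its computational conclusions (Theorem 13). The property of being a CG is more fragile, and Theorem 14 gives its exact range for known blocks of size at least two.

Some of the methods have precedents. Building a graph from its last vertex backwards is the idea of Dor and Tarsi (1992). Strict order clauses are the AND/OR precedence constraints of Möhring *et al.* (2004) with time reversed. General order clauses describe the relations on $\mathbb Q$ that depend only on order and are closed under maximum (Bodirsky *et al.*, 2014). The removal of sets from a union-closed family, and the closure arguments of Section 5.1, follow ideas of Bodirsky and Kára (2010).

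Section 2 collects the known results that we use, and Section 3 defines partial specifications. Section 4 treats their equivalence classes. The two converse results are in Section 5, and Section 6 closes with some remarks.

## 2 Preliminaries and Notation

### 2.1 Graph theory

A graph $\mathcal G=(V,E)$, with $V$ finite and $E\subseteq V\times V$, has the *line* $\alpha-\beta$ if both $(\alpha,\beta)$ and $(\beta,\alpha)$ are in $E$. It has the *arrow* $\alpha\to\beta$, with *tail* $\alpha$, if only the first pair is. We write $\mathcal G_A$ for an induced subgraph, $\mathrm{pa}_{\mathcal G}(\cdot)$ for parents and $\mathrm{adj}(\beta)$ for the set of vertices adjacent to $\beta$.

For graphs with a common skeleton, $\mathcal G\subseteq\mathcal H$ means that every arrow of $\mathcal H$ is an arrow of $\mathcal G$. We then call $\mathcal H$ *larger* than $\mathcal G$, and the two graphs *nested*. The union of a family of such graphs has the arrow $\alpha\to\beta$ exactly when all of them do.

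A path or cycle is *descending* if none of its edges is an arrow pointing backwards. We write $\alpha\preceq\beta$ if there is a descending path from $\alpha$ to $\beta$, possibly of length zero, and $\alpha\prec\beta$ if there is one containing an arrow. A *semi-directed cycle* is a descending cycle containing an arrow, and a CG is a graph with no such cycle. Turning into lines all arrows of $\mathcal H$ that lie on semi-directed cycles gives the smallest CG larger than $\mathcal H$, denoted by $\overline{\mathcal H}$.

A *minimal complex* is a chordless path $\alpha\to\delta_1-\cdots-\delta_k\leftarrow\gamma$ with $k\ge1$. For $k=1$ it is an *immorality*. If a forward arrow precedes a backward arrow on a chordless path, then the stretch from the one to the other contains a minimal complex.

The *chain components* of a CG are the connected components formed by its lines. A *meta-arrow* is the nonempty set of all arrows from one chain component to another, and *merging* it turns these arrows into lines.

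### 2.2 Markov equivalence

Points (i) and (ii) below are due to Frydenberg (1990); see also Andersson *et al.* (1997b). Points (iii) and (iv) are from Roverato (2005).

**Theorem 1**

*(i) Two CGs are Markov equivalent if and only if they have the same skeleton and the same minimal complexes.*

*(ii) Among the CGs equivalent to $\mathcal G$ there is one, $\mathcal G^\ddagger$, larger than all the others.*

*(iii) If $\mathcal G\subseteq\mathcal G'\subseteq\mathcal G''$ are CGs and $\mathcal G$ is equivalent to $\mathcal G''$, then so is $\mathcal G'$. Moreover, $\mathcal G''$ is reached from $\mathcal G$ through equivalent CGs by merging one meta-arrow at a time.*

*(iv) Merging the meta-arrow from $A$ to $D$ gives an equivalent CG if and only if $\mathrm{pa}(D)\cap A$ is complete and $\mathrm{pa}(D)\setminus A\subseteq\mathrm{pa}(\alpha)$ for all $\alpha\in\mathrm{pa}(D)\cap A$.*

In particular, $\mathcal G^\ddagger$ can be computed, and equivalence tested, in polynomial time.

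**Lemma 2**

*(i) If $\mathcal G\subseteq\mathcal H$ and every minimal complex of $\mathcal G$ is one of $\mathcal H$, then the two graphs have the same minimal complexes.*

*(ii) If $\mathcal H$ is the union of a nonempty family of CGs equivalent to $\mathcal G$, then $\mathcal H$ has the same minimal complexes as $\mathcal G$, and $\overline{\mathcal H}$ is equivalent to $\mathcal G$.*

**Proof.** (i). The two arrows of a minimal complex of $\mathcal H$ are arrows of $\mathcal G$. Hence a subpath is a minimal complex of $\mathcal G$, and so of $\mathcal H$. The path has only two arrows in $\mathcal H$, so the subpath is the whole path.

(ii). The minimal complexes of a member $\mathcal G'$ are common to the family, so (i) applies. Furthermore $\mathcal G'\subseteq\overline{\mathcal H}\subseteq\mathcal G^\ddagger$, and Theorem 1 (iii) gives the last claim. □

A *labelled block ordering* $\mathcal B=(V_1^{\ell_1},\dots,V_k^{\ell_k})$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$. A CG is $\mathcal B$-*consistent*, or a $\mathcal B$-CG, if its edges between blocks are arrows pointing to the later block, blocks labelled $u$ induce UGs, and blocks labelled $d$ induce DAGs. The $\mathcal B$-essential graph $\mathcal G^{\mathcal B}$ is the union of the $\mathcal B$-CGs equivalent to $\mathcal G$. Roverato and La Rocca (2004, Corollary 11) proved the following.

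**Theorem 3** *If $\mathcal G$ is a $\mathcal B$-CG, then $\mathcal G^{\mathcal B}$ is a CG equivalent to $\mathcal G$.*

## 3 $\mathcal K$-consistent chain graphs

When several orderings are compatible with what is known, every CG consistent with one of them belongs in the search space. Such knowledge can be informative even if it excludes no single arrow.

**Example 1** The variables $\alpha,\gamma$ were recorded at one visit and $\beta,\delta$ at another, but the order of the visits has been lost. If the only edges join $\alpha$ to $\beta$ and $\gamma$ to $\delta$, there are two candidate graphs. Either edge can have either direction, but one direction determines the other. If instead the skeleton is the path $\alpha,\beta,\gamma$ with $\delta$ isolated, and there is no immorality, the only candidate is $\alpha\leftarrow\beta\to\gamma$. □

Given a block ordering, write $\alpha<\beta$ if the block of $\alpha$ precedes that of $\beta$, and $\alpha\le\beta$ if it precedes or equals it.

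**Definition 1** A *clause* with *subject* $\alpha\in V$ is a triple $(\alpha;A,A')$ with $A,A'\subseteq V$. As an *order clause* it states that
$$\alpha<\beta\ \text{ for some }\beta\in A,\qquad\text{or}\qquad\alpha\le\beta\ \text{ for some }\beta\in A'.$$
As a *path clause* it makes the same statement about a CG, with $\prec$ and $\preceq$ in place of $<$ and $\le$. □

**Definition 2** A *partial specification* $\mathcal K$ consists of an unordered partition of $V$ into *groups* labelled $u$, $d$ or $g$, a set of order clauses and a set of path clauses. A labelled block ordering is *admissible* if it satisfies the order clauses and each block lies in a group and bears its label. A CG is $\mathcal K$-*consistent*, or a $\mathcal K$-CG, if it satisfies the path clauses and is $\mathcal B$-consistent for some admissible $\mathcal B$. □

**Example 1 (continued).** The groups are $\{\alpha,\gamma\}$ and $\{\beta,\delta\}$, both labelled $g$. The clauses are $\alpha\le\gamma$, $\gamma\le\alpha$, $\beta\le\delta$ and $\delta\le\beta$. □

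In the same way any labelled partition can be fixed, and any partial order can be imposed on its blocks. A total order gives the $\mathcal B$-CGs. If a group is not tied together by clauses, its division into blocks is left open.

Once the skeleton is fixed, $\alpha\prec\beta$ means $\alpha\to\beta$ for adjacent vertices. Hence the single group $V^d$ with path clauses gives the restricted classes of DAGs of Meek (1995) and Fang *et al.* (2022).

## 4 Graphical characterisation of $\mathcal K$-CGs

Throughout this section $\mathcal K$ is a partial specification and $\mathcal G$ is any CG on $V$. Running times are measured in $|V|$ and the size of $\mathcal K$.

**Definition 3** The class $[\mathcal G]^{\mathcal K}$ is the set of $\mathcal K$-CGs equivalent to $\mathcal G$. If it is nonempty, its union $\mathcal G^{\mathcal K}$ is the $\mathcal K$-*essential graph*. □

By Lemma 2, $\mathcal G^{\mathcal K}$ identifies its class. There may be exponentially many admissible orderings, and our task is to find $\mathcal G^{\mathcal K}$ without listing them.

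### 4.1 Description of $[\mathcal G]^{\mathcal K}$ by successive removals

We build orderings from the end, by removing sets from the set $L$ of vertices not yet placed.

**Definition 4** A *rule* $\mathsf R$ assigns to each $L\subseteq V$ a family $\mathsf R(L)$ of subsets of $L$ that includes $\emptyset$. It is *hereditary* if $C\in\mathsf R(L)$ and $L'\subseteq L$ imply $C\cap L'\in\mathsf R(L')$. It is *additive* if every $\mathsf R(L)$ is closed under union.

An $\mathsf R$-*peeling of $X$ from $L$* is a sequence of nonempty sets $C_1,\dots,C_r$, $r\geq0$, with union $X$, such that
$$C_i\in\mathsf R(L_i),\qquad L_i=L\setminus(C_1\cup\dots\cup C_{i-1}).$$
The sets $X$ that have such a peeling form $\mathsf R^*(L)$. □

**Lemma 4** *Let $\mathsf R$ be hereditary. Then*

*(i) $\mathsf R^*$ is hereditary and additive;*

*(ii) if $X\subseteq X'$ both belong to $\mathsf R^*(L)$, every peeling of $X$ from $L$ can be prolonged to one of $X'$;*

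*(iii) if a peeling from $L$ lies within $Y$ and cannot be prolonged within $Y$, its union is the largest member of $\mathsf R^*(L)$ contained in $Y$.*

**Proof.** Intersecting the terms of a peeling with $L'\subseteq L$ and dropping empty sets gives a peeling from $L'$, so $\mathsf R^*$ is hereditary. In particular, for $X,X'\in\mathsf R^*(L)$ we have $X'\setminus X\in\mathsf R^*(L\setminus X)$. Hence every peeling of $X$ can be prolonged to one of $X\cup X'$. This gives additivity, (ii) and (iii). □

The next rule identifies the sets that can form an undirected last layer of $L$. Its first two conditions are related to the splitting of components studied by Studený *et al.* (2009).

**Definition 5** A set $C\subseteq L$ belongs to $\mathsf T(L)$ if

(a) no arrow of $\mathcal G^\ddagger_L$, the subgraph of $\mathcal G^\ddagger$ induced by $L$, has its tail in $C$;

(b) every chordless path $\alpha,\delta_1,\dots,\delta_k,\gamma$ with $k\geq 1$, interior in $C$ and ends in $L\setminus C$ is a minimal complex of $\mathcal G^\ddagger$;

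(c) for every path clause $(\alpha;A,A')$ with $\alpha\in C$, some descending path of $\mathcal G^\ddagger$ leads from $\alpha$ to $(A\setminus L)\cup A'$ and avoids $L\setminus C$. □

An ordered partition $(C_1,\dots,C_r)$ of $V$ *generates* the CG with the skeleton of $\mathcal G$ that has lines within each $C_i$ and arrows from $C_j$ to $C_i$ for $j>i$.

**Lemma 5** *An ordered partition of $V$ is a $\mathsf T$-peeling from $V$ if and only if the graph $\mathcal G'$ that it generates is equivalent to $\mathcal G$ and satisfies the path clauses.*

**Proof.** Condition (a) holds for all pairs $(C_i,L_i)$ exactly when $\mathcal G'\subseteq\mathcal G^\ddagger$. The paths in (b), taken over all $i$, are exactly the minimal complexes of $\mathcal G'$. By Theorem 1 and Lemma 2 (i), conditions (a) and (b) therefore hold for all $i$ if and only if $\mathcal G'$ is equivalent to $\mathcal G$.

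Assume this, and let $\alpha\in C_i$. We claim that $\alpha\preceq\beta$ in $\mathcal G'$ if and only if $\mathcal G^\ddagger$ has a descending path from $\alpha$ to $\beta$ within $C_1\cup\dots\cup C_i$. A descending path of $\mathcal G'$ from $\alpha$ stays in this set and is descending in $\mathcal G^\ddagger$, which gives one direction.

Conversely, take a shortest path of the stated kind in $\mathcal G^\ddagger$. It is chordless, because a chord would either shorten it or close a semi-directed cycle. Suppose that it has a backward arrow $\delta\leftarrow\delta'$ in $\mathcal G'$. Then $\delta\in C_j$ for some $j<i$, so the stretch from $\alpha$ to $\delta$ contains a forward arrow of $\mathcal G'$. The path thus contains a minimal complex of $\mathcal G'$, and hence of $\mathcal G^\ddagger$. This is impossible for a descending path, and the claim follows.

Finally, $\alpha\prec\beta$ in $\mathcal G'$ if and only if $\alpha\preceq\beta$ and $\beta\notin L_i$. So (c) holds for all $i$ exactly when $\mathcal G'$ satisfies the path clauses. □

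**Lemma 6** *The rule $\mathsf T$ is hereditary and additive. For $Y\subseteq L$, the largest member of $\mathsf T(L)$ contained in $Y$ can be found in polynomial time.*

**Proof.** Replacing $L$ by $L'\subseteq L$ and $C$ by $C\cap L'$ shrinks $C$ and $L\setminus C$ and enlarges $A\setminus L$. This preserves (a)–(c), so $\mathsf T$ is hereditary. The other claims use the following fact.

*Fact.* Let $Y\subseteq L$ satisfy (a) and contain $C\in\mathsf T(L)$. Let $\alpha,\delta_1,\dots,\delta_k,\gamma$ be a chordless path with interior in $Y$ and ends in $L\setminus Y$. If $\delta_1\in C$, the path is a minimal complex of $\mathcal G^\ddagger$.

Indeed, let $\omega$ be the first vertex after $\delta_1$ that is not in $C$. By (b) for $C$, the stretch from $\alpha$ to $\omega$ is a minimal complex. So $\omega$ is the tail of an arrow of $\mathcal G^\ddagger_L$, whence $\omega\notin Y$ and $\omega=\gamma$.

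The union of two members of $\mathsf T(L)$ clearly satisfies (a) and (c), and it satisfies (b) by the Fact. Thus $\mathsf T$ is additive.

To find the largest member within $Y$, first delete from $Y$ the tails of arrows of $\mathcal G^\ddagger_L$. Then, as long as possible, delete the subject of a clause violating (c) for the current $Y$, or the vertex $\delta_1$ of a path violating (b). No deleted vertex lies in a member contained in $Y$. For (c) this holds because the requirement on a given subject becomes stronger for smaller sets, and for (b) it is the Fact. The process therefore ends at the required set.

Condition (c) is a reachability test. To test (b), take a connected component $Y'$ of the UG $\mathcal G^\ddagger_Y$ and two non-adjacent vertices of $L\setminus Y$ that have neighbours in $Y'$. Since $\mathcal G^\ddagger$ is a CG, the edges from either vertex to $Y'$ are all lines or all arrows. Hence it suffices to examine one shortest path between the two vertices through $Y'$. □

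We now bring in the labels. Let $\mathsf T_1(L)$ consist of the members of $\mathsf T(L)$ with at most one vertex, and put
$$\mathsf T^u=\mathsf T,\qquad\mathsf T^d=\mathsf T_1^*,\qquad\mathsf T^g=\mathsf T^*.$$
By Lemmas 4 and 6 these three rules are hereditary and additive, and their largest members within a given set can be found in polynomial time.

**Definition 6** A set $B\subseteq L$ is a *final block* of $L$, written $B\in\mathsf F(L)$, if

(a) $B$ lies in a group, with label $\ell$ say, and $B\in\mathsf T^\ell(L)$;

(b) every order clause $(\alpha;A,A')$ with $\alpha\in B$ has $A\not\subseteq L$ or $A'\not\subseteq L\setminus B$.

A *schedule* is an $\mathsf F$-peeling $(B_1,\dots,B_k)$ of $V$ from $V$, together with a $\mathsf T$-peeling of each $B_i$ from $L_i$, whose terms are called *layers*. A block labelled $u$ must form one layer, and the layers of a block labelled $d$ must be single vertices. □

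The rule $\mathsf F$ is hereditary, and the union of two final blocks of $L$ in the same group is a final block. To find the largest one within a subset $Y$ of a group, alternate two steps until nothing changes: replace $Y$ by its largest subset in $\mathsf T^\ell(L)$, and delete the subjects of clauses violating (b). Neither step deletes a vertex of a final block contained in $Y$. By trying every group and using Lemma 4 (iii), we can therefore find the largest member of $\mathsf F^*(L)$ within any set in polynomial time.

**Proposition 7** *The members of $[\mathcal G]^{\mathcal K}$ are the graphs generated by the layers of schedules. In particular, the class is nonempty if and only if $V\in\mathsf F^*(V)$.*

**Proof.** By Definition 6, the blocks of a schedule, read backwards, form an admissible ordering, and the generated graph is consistent with it. By Lemma 5 this graph is in the class.

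Conversely, let a member be consistent with an admissible $\mathcal B$, and list the blocks backwards. Keep each block labelled $u$ as one layer. Divide every other block into its chain components, listed with children before parents. These layers generate the given member, so by Lemma 5 we have a schedule. □

### 4.2 Construction and characterisation of $\mathcal G^{\mathcal K}$

The *past* of $\beta$ in a schedule is the union of the layers removed after that of $\beta$. The parents of $\beta$ in the generated graph are its adjacent vertices in the past. The following procedure makes the past as small as possible. Let $\ell$ be the label of the group of $\beta$.

1. Remove from $V$ the largest member of $\mathsf F^*(V)$ that avoids $\beta$. Call the remainder $L_\beta$.
2. Let $B_\beta$ be the largest member of $\mathsf F(L_\beta)$ within the group of $\beta$.
3. If $\ell=u$, put $X_\beta=\emptyset$. Otherwise let $X_\beta$ be the largest member of $\mathsf T^\ell(L_\beta)$ within $B_\beta\setminus\{\beta\}$.
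4. Put $C_\beta=B_\beta$ if $\ell=u$, and $C_\beta=\{\beta\}$ if $\ell=d$. If $\ell=g$, let $C_\beta$ be the largest member of $\mathsf T(L_\beta\setminus X_\beta)$ within $B_\beta\setminus X_\beta$.
5. Put $P(\beta)=L_\beta\setminus(X_\beta\cup C_\beta)$.

**Theorem 8** *Let $[\mathcal G]^{\mathcal K}$ be nonempty and $\beta\in V$. Then $P(\beta)$ is contained in the past of $\beta$ in every schedule, and equals it in some schedule. Consequently there is a graph $\mathcal G^{(\beta)}\in[\mathcal G]^{\mathcal K}$ with*
$$\mathrm{pa}_{\mathcal G^{\mathcal K}}(\beta)=\mathrm{pa}_{\mathcal G^{(\beta)}}(\beta)=\mathrm{adj}(\beta)\cap P(\beta),$$
*and $\mathcal G^{\mathcal K}$ is the union of the at most $|V|$ graphs $\mathcal G^{(\beta)}$.*

**Proof.** Take any schedule. Let the block $B$ containing $\beta$ be removed from $L$. Let $C$ be the layer of $\beta$, and $X$ the union of the layers of $B$ removed before $C$. The past of $\beta$ is $L\setminus(X\cup C)$.

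The set $V\setminus L$ is in $\mathsf F^*(V)$ and avoids $\beta$, so $L_\beta\subseteq L$. By heredity $B\cap L_\beta\in\mathsf F(L_\beta)$, and therefore
$$\beta\in B\cap L_\beta\subseteq B_\beta. \tag{1}$$
For $\ell=u$ this gives $P(\beta)\subseteq L\setminus B$, as required.

Let $\ell\ne u$. Since $X\in\mathsf T^\ell(L)$, we have $X\cap L_\beta\in\mathsf T^\ell(L_\beta)$. By (1) this set lies in $B_\beta\setminus\{\beta\}$, and so in $X_\beta$. Hence $L_\beta\setminus X_\beta\subseteq L\setminus X$. As $C\in\mathsf T(L\setminus X)$, the set $C'=C\cap(L_\beta\setminus X_\beta)$ belongs to $\mathsf T(L_\beta\setminus X_\beta)$. It contains $\beta$ and lies in $B_\beta\setminus X_\beta$. Thus $C'\subseteq C_\beta$, with equality if $\ell=d$. It follows that $P(\beta)\subseteq L\setminus(X\cup C)$.

For every label we have also shown that $\beta\in C_\beta\subseteq B_\beta$ and $C_\beta\in\mathsf T(L_\beta\setminus X_\beta)$. Now take an $\mathsf F$-peeling of $V\setminus L_\beta$, append $B_\beta$, and prolong it to all of $V$ by Lemma 4 (ii). If $\ell\neq u$, take a peeling of $X_\beta$ from $L_\beta$, append $C_\beta$, and prolong it to all of $B_\beta$, using $\mathsf T_1$ for $\ell=d$ and $\mathsf T$ for $\ell=g$. Divide the other blocks into layers in any permitted way. In the resulting schedule the past of $\beta$ is $P(\beta)$, and we let $\mathcal G^{(\beta)}$ be the generated graph.

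The remaining claims hold because the parent set of $\beta$ in a union is the intersection of its parent sets in the members. □

For DAGs with required arrows, the existence of a least parent set is contained in the local criterion of Fang and He (2020). We can now characterise the $\mathcal K$-essential graphs.

**Theorem 9** *A graph $\mathcal H$ on $V$ is the $\mathcal K$-essential graph of some $\mathcal K$-CG if and only if, with the rules defined from $\mathcal G=\overline{\mathcal H}$,*

*(i) $V\in\mathsf F^*(V)$;*

*(ii) for adjacent $\alpha$ and $\beta$, the arrow $\alpha\to\beta$ is in $\mathcal H$ exactly when $\alpha\in P(\beta)$.*

*These conditions can be checked in polynomial time. For any CG $\mathcal G$ one can also decide in polynomial time whether $[\mathcal G]^{\mathcal K}$ is nonempty and, if so, construct $\mathcal G^{\mathcal K}$.*

**Proof.** If $\mathcal H$ is the union of a class, then $\overline{\mathcal H}$ is equivalent to its members by Lemma 2. The rules depend only on $\mathcal K$ and the largest CG, so Proposition 7 and Theorem 8 give (i) and (ii). Conversely, (i) makes $[\overline{\mathcal H}]^{\mathcal K}$ nonempty, and (ii) says that its union is $\mathcal H$. We have seen that (i) and each of steps 1–5 take polynomial time. □

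Wherever a block is known, the $\mathcal K$-essential graph coincides with an ordinary $\mathcal B$-essential graph, although different blocks may need different orderings.

**Corollary 10** *Suppose that $\mathcal K$ has no path clauses and that $U$ lies within one block of every admissible ordering. For every $\mathcal K$-CG $\mathcal G$ there are an admissible $\mathcal B$ and an equivalent $\mathcal B$-CG $\mathcal G'$ such that each $\beta\in U$ has the same parents in $\mathcal G^{\mathcal K}$ and in $(\mathcal G')^{\mathcal B}$. In particular, $U$ induces a CG in $\mathcal G^{\mathcal K}$.*

**Proof.** By Lemma 4 (ii), every member of $\mathsf F^*(V)$ is a union of blocks of an admissible ordering, so it contains $U$ or misses it. Thus $L_\beta$ and $B_\beta$ do not depend on $\beta\in U$, and one ordering $\mathcal B$ serves for all the corresponding graphs $\mathcal G^{(\beta)}$. These lie in a single class of $\mathcal B$-CGs, which is contained in $[\mathcal G]^{\mathcal K}$. Now apply Theorems 8 and 3. □

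### 4.3 Moving within $[\mathcal G]^{\mathcal K}$

Call a class *connected* if any two members are joined by a sequence of members in which consecutive graphs are nested or differ by the reversal of one arrow. Unrestricted classes of CGs are connected by Theorem 1, and those of DAGs by Chickering (1995).

Say that the groups are *ordered* if they can be numbered so that, in every admissible ordering, all blocks of a group precede all blocks of the later groups. This holds for a known $\mathcal B$, and also when there is only one group. The first class in Example 1 shows that some such condition is needed.

**Theorem 11** *If the groups of $\mathcal K$ are ordered, then $[\mathcal G]^{\mathcal K}$ is connected.*

**Proof.** Let $\mathsf R$ be hereditary, and let $(C_1,\dots,C_r)$ and $(D,\dots)$ be two $\mathsf R$-peelings of the same set from $L$. With empty terms dropped,
$$\pi_j=(C_1,\dots,C_j,\ D\cap L_{j+1},\ C_{j+1}\setminus D,\dots,C_r\setminus D),\qquad 0\le j\le r,$$
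is a peeling by heredity. Here $\pi_r$ is the first peeling and $\pi_0$ begins with $D$. Repeating the construction from $L\setminus D$, we eventually reach the second peeling.

The step from $\pi_j$ to $\pi_{j-1}$ replaces the pair $(C_j,D\cap L_{j+1})$ by $(D\cap L_j,C_j\setminus D)$. Both pairs have the union $C_j\cup(D\cap L_j)$. If this union is in $\mathsf R(L_j)$, the step can be made by at most one merging and one splitting of consecutive terms.

Consider first two schedules with the same blocks, and change the layers one block at a time. For label $g$ take $\mathsf R=\mathsf T$, which is additive; merging two consecutive layers gives a larger graph. For label $d$ take $\mathsf R=\mathsf T_1$; a nontrivial step exchanges two consecutive vertices and reverses at most one arrow.

To change the blocks take $\mathsf R=\mathsf F$. The sets $C_j$ and $D\cap L_j$ both lie in the last group that meets $L_j$, so their union is in $\mathsf F(L_j)$. It remains to consider the merging of two consecutive blocks of a group. For labels $d$ and $g$ we can keep the layers, and hence the graph. For label $u$ two layers merge, and the graph becomes larger. □

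## 5 Limits of the characterisation

### 5.1 Order clauses are necessary

An *order relation* is a set $S\subseteq\mathbb Q^n$ in which membership depends only on the order and the ties among the coordinates. It is *clausal* if it is defined by a conjunction of order clauses on the coordinates. Clausal relations are closed under coordinatewise maximum: for a given clause, use the tuple in which its subject is larger. Thus neither "$\alpha$ and $\beta$ are in different blocks" nor "$\alpha$ comes after at least one of $\beta$ and $\gamma$" is clausal.

The graph itself imposes the relation
$$M=\{(x,y,z):y\le\max(x,z)\}$$
on the block numbers along a chordless three-vertex path that is not an immorality. We show that $M$ and $<$, together with any non-clausal relation, can express inequality. The proof uses the indicator construction of Jeavons *et al.* (1997). The hardness that follows could also be drawn from the classification of Bodirsky and Kára (2010), but the direct argument yields the structural statements as well.

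**Lemma 12** *Let $S\subseteq\mathbb Q^n$ be a non-clausal order relation. There is a finite system of statements in $S$, $M$ and $<$, with two distinguished variables, such that an assignment to these two variables extends to a solution if and only if their values differ.*

**Proof.** Put $N=3n$ and take the points of $\{0,\dots,N\}^2$ as variables. Let $R$ range over $<$, $M$ and the projections $S_J$ of $S$ onto nonempty sets $J$ of coordinates. For all $x,y\in R$ with entries in $\{0,\dots,N\}$, impose $R$ on the tuple of variables $((x_i,y_i))_i$. A statement in $S_J$ is written as one in $S$ with fresh variables in the other places.

A function $f$ on the grid extends to a solution exactly when, applied coordinatewise, it sends all such pairs $x,y$ into $R$. The two coordinate projections do so, and they order the variables $(N,N-1)$ and $(N-1,N)$ in opposite ways. We distinguish these two variables. Since solutions can be composed with increasing bijections of $\mathbb Q$, all pairs of different values extend. Suppose now that a solution $f$ gives both variables the same value $m$. We show that $S$ is then clausal.

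Put $g(a)=f(a,0)$ and $h(b)=f(0,b)$. The triples $(a',a,a')$ and $(b',b,b')$, with $a\le a'$ and $b\le b'$, belong to $M$ and show that $f$ is non-decreasing. The triples $(a,a,0)$ and $(0,b,b)$ then give
$$f(a,b)=\max\{g(a),h(b)\}.$$
So $f(N,N)=m$. The statements in $<$ make $f(a,a)$ strictly increasing. Hence $g(N-1)$ and $h(N-1)$ are less than $m$, and $g(N)=h(N)=m$. Therefore
$$f(a,b)=m\ \text{ if } N\in\{a,b\},\qquad f(a,b)<m\ \text{ otherwise.} \tag{2}$$
After exchanging the arguments of $f$ if necessary, there is a set $I\subseteq\{n,\dots,N-1\}$ of $n$ values $b$ with $f(b,b)=h(b)$. Then
$$h\text{ is strictly increasing on }I,\qquad f(a,b)=h(b)\ \text{ for }a<n,\ b\in I. \tag{3}$$

Call the set of coordinates at which a tuple is greatest its *top*. Any two tuples of $S_J$ can be rescaled into $\{0,\dots,N\}$ with maximum $N$. By (2), the tops of tuples of $S_J$ are therefore closed under union.

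Let $z\in\mathbb Q^n$ satisfy every clause that holds throughout $S$. We prove $z_J\in S_J$ by induction on $|J|$. Let $A$ be the top of $z_J$. For $i\in A$, the clause $(i;A,J\setminus A)$ fails for $z$, and so for some tuple of $S$. The projection of that tuple onto $J$ has a top that contains $i$ and lies in $A$. Taking unions, we find $x\in S_J$ with top $A$. If $A=J$, then $x$ and $z_J$ are both constant, and we are done.

Otherwise, by induction, some $y\in S_J$ agrees with $z$ on $J\setminus A$. Rescale $x$ to equal $N$ on $A$ and to have values in $\{0,\dots,n-1\}$ elsewhere, and rescale $y$ into $I$. By (2) and (3), the tuple $f(x,y)\in S_J$ has top $A$ and is ordered like $z$ on $J\setminus A$. Hence $z_J\in S_J$.

Thus $z\in S$, so $S$ is clausal, a contradiction. □

Let $\Gamma$ be a finite set of order relations and $\ell$ a label. A $(\Gamma,\ell)$-*specification* $\mathcal K$ is a set of statements $S(\alpha_1,\dots,\alpha_n)$ with $S\in\Gamma$ and $\alpha_i\in V$, repetitions being allowed. An ordering is admissible if all its blocks are labelled $\ell$ and the block numbers of the vertices satisfy the statements. The $\mathcal K$-CGs, their classes and $\mathcal G^{\mathcal K}$ are defined as before.

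**Theorem 13** *Let $\Gamma$ contain $<$ and $=$, and let $\ell\in\{u,d,g\}$. The following are equivalent, where $\mathcal K$ ranges over all $(\Gamma,\ell)$-specifications on finite vertex sets and $\mathcal G$ over all $\mathcal K$-CGs:*

*(i) every relation in $\Gamma$ is clausal;*

*(ii) for every vertex $\beta$, some member of $[\mathcal G]^{\mathcal K}$ gives $\beta$ the same parents as $\mathcal G^{\mathcal K}$;*

*(iii) $[\mathcal G]^{\mathcal K}$ is connected.*

*If they hold, $\mathcal G^{\mathcal K}$ can be constructed in polynomial time. Otherwise it is coNP-complete to decide whether a given arrow is in $\mathcal G^{\mathcal K}$, even when an admissible ordering with which $\mathcal G$ is consistent is supplied.*

**Proof.** Under (i), $\mathcal K$ is a partial specification with one group, and Theorems 8, 9 and 11 apply. Suppose that (i) fails.

We first turn any system of statements in $\Gamma\cup\{M\}$ into a specification and an equivalence class. Its variables become isolated vertices. Each statement $M(x,y,z)$ is replaced by a path on three new vertices $x',y',z'$ and the statements $x'=x$, $y'=y$, $z'=z$. Consider the class of $\mathcal K$-CGs with this skeleton and no immorality. An admissible ordering that puts some $y'$ after both $x'$ and $z'$ forces an immorality. Any other admissible ordering is consistent with a member of the class: draw the edges within blocks as lines or, if $\ell=d$, as arrows out of $y'$. So the admissible orderings consistent with a member correspond to the solutions of the system.

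Now let $\psi$ be an instance of 3-SAT with literals $x_i,\bar x_i$ for $1\le i\le q$. Use the literals as variables, together with $x_0$, $\bar x_0$ and $z$. For $0\le i\le q$ impose
$$M(z,x_i,z),\qquad M(z,\bar x_i,z),\qquad M(x_i,z,\bar x_i),\qquad x_i\ne\bar x_i,$$
the last through a copy of the fixed system of Lemma 12. These say that one of $x_i,\bar x_i$ equals $z$ and the other is smaller. For each disjunction $\lambda_1\vee\lambda_2\vee\lambda_3$ of $\psi$, take fresh $w,w'$ and impose
$$M(x_0,w,\lambda_1),\qquad M(\lambda_2,w',\lambda_3),\qquad M(w,z,w').$$
These can be met exactly when one of $x_0,\lambda_1,\lambda_2,\lambda_3$ equals $z$. A solution with $x_0=z$ can be written down at once, and it provides $\mathcal G$ and its ordering. Reading "equal to $z$" as "true", we see that a solution with $\bar x_0=z$ exists if and only if $\psi$ is satisfiable.

Let $\alpha,\beta,\gamma$ be the path of $M(x_0,z,\bar x_0)$. If $x_0=z$, then $\gamma\to\beta$, and the absence of immoralities gives $\mathrm{pa}(\beta)=\{\gamma\}$. If $\bar x_0=z$, then likewise $\mathrm{pa}(\beta)=\{\alpha\}$. Hence $\gamma\to\beta$ is in $\mathcal G^{\mathcal K}$ exactly when $\psi$ is unsatisfiable. The problem is in coNP, since a member without the arrow, together with its ordering, can be verified in polynomial time.

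Finally, take $\psi$ satisfiable. The parent sets of $\beta$ in the class are then exactly $\{\alpha\}$ and $\{\gamma\}$, so (ii) fails. Nested graphs give $\beta$ nested parent sets, and so do graphs that differ by one reversal. Hence (iii) fails too. □

### 5.2 When the essential graph is a CG

Fix labelled blocks $V_1,\dots,V_k$ and let $\mathbb B$ be any set of orderings of them, whether or not it is described by clauses. Number the blocks so that $(V_1,\dots,V_k)\in\mathbb B$. A $\mathbb B$-CG is a CG consistent with some ordering in $\mathbb B$, and $\mathcal G^{\mathbb B}$ is the union of the $\mathbb B$-CGs equivalent to $\mathcal G$. Consider the following condition, which is trivially satisfied when $\mathbb B$ has one element.

(R) The sequence $V_1,\dots,V_k$ can be cut into intervals so that every ordering in $\mathbb B$ arises by reversing some of the intervals, and every block labelled $d$ is first or last in its interval.

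**Theorem 14** *If (R) holds, then $\mathcal G^{\mathbb B}$ is a CG equivalent to $\mathcal G$ for every $\mathbb B$-CG $\mathcal G$. Conversely, if every block has at least two vertices and $\mathcal G^{\mathbb B}$ is always a CG, then (R) holds.*

**Proof.** Assume (R). By Lemma 2 it suffices to exclude semi-directed cycles. Call an ordering in $\mathbb B$ *feasible* if some member of the class is consistent with it. Let $Z$ be a shortest semi-directed cycle of $\mathcal G^{\mathbb B}$, with an arrow $\alpha\to\alpha'$. It is chordless, because a chord would divide it into two shorter cycles, one of them semi-directed. It lies in one interval, since all edges between intervals point forwards.

If $Z$ meets two blocks, it passes both from a lower-numbered block to a higher one and from a higher to a lower one. Both directions of the interval then occur in feasible orderings, and all edges between its blocks are lines of $\mathcal G^{\mathbb B}$. In every case, therefore, $\alpha$ and $\alpha'$ lie in one block $A$, whose label is not $u$.

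Suppose that the label is $g$. In any member, replace the subgraph on $A$ by $\mathcal G^\ddagger_A$. The result is a CG consistent with the same ordering, and it is a member by Theorem 1 (iii). So $\alpha\to\alpha'$ is in $\mathcal G^\ddagger$, and $Z$ is a semi-directed cycle of $\mathcal G^\ddagger$, which is impossible.

Suppose that the label is $d$, and put $W=A\cup Z$. If $Z\not\subseteq A$, some feasible ordering puts $A$ last in its interval. In a corresponding member, a sink of the DAG on $Z\cap A$ has both its neighbours on $Z$ as parents. An immorality would persist in $\mathcal G^{\mathbb B}$ and put a backward arrow on $Z$, so these neighbours are adjacent and $Z$ is a triangle. Thus $W\setminus A$ has at most one vertex in every case, and $W$ induces a DAG in every member.

Choose a feasible ordering in which $A$ comes as early as possible, and a member $\mathcal G_1$ consistent with it. Let $U$ be the union of the blocks preceding $A$. If $W\neq A$, then $U$ consists of the earlier intervals. In every case $U$ precedes $W$ in all feasible orderings. Hence the members induce on $U\cup W$ equivalent $\mathcal B'$-CGs, where $\mathcal B'=(U^g,W^d)$, with $U$ omitted if empty. Their $\mathcal B'$-essential graph is larger than the subgraph of $\mathcal G^{\mathbb B}$ on $U\cup W$ and is a CG by Theorem 3, so it has the line $\alpha-\alpha'$. Some equivalent $\mathcal B'$-CG $\mathcal G_2$ therefore has $\alpha'\to\alpha$.

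Obtain $\mathcal G_3$ from $\mathcal G_1$ by replacing its subgraph on $A$ by that of $\mathcal G_2$. This preserves consistency with the chosen ordering. It does not affect minimal complexes whose interior lies in another block. Those with interior in $A$ lie in $U\cup A$ and use no edge within $U$, so they are the same in $\mathcal G_3$, $\mathcal G_2$ and $\mathcal G_1$. Thus $\mathcal G_3$ is a member with $\alpha'\to\alpha$, a contradiction.

For the converse we use classes without minimal complexes, leaving all unnamed vertices isolated. Suppose that three blocks occur in the order $A,B,C$ in one element of $\mathbb B$ and $C,A,B$ in another. Take $\alpha\in A$, distinct $\beta,\beta'\in B$ and $\gamma\in C$, with edges $\alpha\beta$, $\alpha\beta'$, $\alpha\gamma$ and $\beta\gamma$. Neither ordering creates a minimal complex, whereas putting $B$ before $A$ does. The union contains $\alpha\to\beta-\gamma-\alpha$, which is excluded. So no two different orders of a triple of blocks that occur in $\mathbb B$ are cyclic shifts of each other. In particular, each triple occurs in at most two orders.

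Compare any element of $\mathbb B$ with $(V_1,\dots,V_k)$. To avoid cyclic shifts, the blocks before $V_1$ must have decreasing indices, all smaller than those of the blocks after $V_1$. So the ordering begins $V_j,\dots,V_1$, and by induction it arises by reversing disjoint intervals.

Suppose that two elements of $\mathbb B$ reverse different but overlapping intervals $I$ and $J$, each of length at least two. We may take $A\in I\setminus J$, $B\in I\cap J$ and $C\in J\setminus\{B\}$. The first ordering inverts $A,B$. The second inverts $B,C$ but not $A,B$. With the initial ordering this gives three orders of one triple, which is impossible. Hence the reversed intervals are pairwise equal or disjoint, and we complete them with one-block intervals.

It remains to exclude a block $A$ labelled $d$ lying between blocks $B$ and $C$ of a reversed interval. Take distinct $\alpha,\alpha'\in A$, a vertex $\beta\in B$ and distinct $\gamma,\gamma'\in C$. Join $\alpha$ to the other four vertices, and add the edges $\alpha'\gamma$ and $\gamma\gamma'$. Draw $\alpha\to\alpha'$, and draw $\gamma-\gamma'$ or $\gamma\to\gamma'$ as the label of $C$ permits. The only chordless paths with an interior vertex are $\alpha',\gamma,\gamma'$ and three-vertex paths centred at $\alpha$. None is an immorality in either direction of the interval, since $\mathrm{pa}(\alpha)$ is $\{\beta\}$ or $\{\gamma,\gamma'\}$. Every member of this class has $\beta\to\alpha$ or $\gamma'\to\alpha$, and either arrow forces $\alpha\to\alpha'$. The union contains $\alpha\to\alpha'-\gamma-\alpha$, which is again excluded. □

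## 6 Discussion

The conclusions of Roverato and La Rocca (2004) depend on a known ordering to very different degrees. Efficient construction and recognition of essential graphs extend to all partial specifications and, unless P = NP, to no richer vocabulary of statements on the ordering. The CG property, for blocks of at least two variables, survives only uncertainty about the direction of fixed intervals. When a CG representative is wanted in other cases, Lemma 2 provides $\overline{\mathcal G^{\mathcal K}}$, at the price of some essential arrows.

For adjacent vertices, each of $\alpha\to\beta$, $\alpha\leftarrow\beta$ and $\alpha-\beta$ can be imposed by path clauses. Fixing the edges one at a time and testing for emptiness by Theorem 9 therefore lists any class $[\mathcal G]^{\mathcal K}$ with polynomial delay.

Two limits of scope should be noted. Theorem 13 classifies statements about the ordering, and makes no claim about general statements on paths. The size assumption in Theorem 14 cannot simply be dropped: the set of all orderings of single vertices gives the ordinary essential graph, which is a CG, although (R) fails for three or more vertices.
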